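\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Vd}{\hat V_{\mathrm{diff}}}

\begin{document}

\title{\textbf{Complementary half-sample variance estimation for\\ predictive mean matching in stratified cluster samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey variances are routinely estimated by repeating the whole estimation procedure on replicate samples. For matching with a fixed number of donors, the bootstrap version of this approach is known to fail. We show that another classical version succeeds: refit the model and reimpute separately in two complementary half-samples, and square half the difference of the two estimates. With $R$ random splits the studentized predictive mean matching estimator has a Student $t_R$ limit, and the variance estimator is consistent as $R\to\infty$. The design has two independent clusters of bounded size per stratum, and all variables are bounded. Matching is on a fitted linear predictor with a continuous covariate; the other covariates are finite-valued or include a second continuous one. Under regularity conditions the working model may be misspecified, in which case inference concerns the limit of the estimator. With a second continuous covariate we also cover balanced repeated replication and find the limit of every shift-invariant quadratic form in the full-sample estimate and the two half-sample estimates. Except in degenerate cases, the difference form is the only consistent one that treats the halves symmetrically.

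\medskip
\noindent\textit{Key Words:} Balanced repeated replication; Hot deck; Model misspecification; Nearest neighbor; Reimputation.
\end{abstract}

\section*{1. Introduction}

Predictive mean matching (Rubin, 1986; Little, 1988) fills in a missing item with the value reported by a respondent who has a similar fitted mean. A statistical agency would like to assess its variance as it does for other procedures, by running the production program again on each replicate sample. Such reimputation needs no variance formula, and it is valid for many imputation methods (Shao and Sitter, 1996; Saigo et al., 2001). Matching with a fixed number of donors is the well-known exception. Abadie and Imbens (2008) proved that the bootstrap fails for it, and Chen and Shao (2001) had to adjust the jackknife to make it work for nearest neighbor imputation.

The available remedies change either the replicates or the estimator. Kim et al.\ (2011) adjusted replicate weights using donor information, Shao (2009) gave an explicit variance estimator, and Otsu and Rai (2017) resampled the terms of a linear representation. Lin and Han (2024) restored the bootstrap by letting the number of donors diverge. Subsampling (Politis and Romano, 1994) requires a subsample size of smaller order than the sample size. For matching on a fitted mean, Yang and Kim (2017, 2020) proposed replicating linear terms built from the mean model and the donor counts. Their limit theory assumes a correct mean model and uses the technique of Andreou and Werker (2012) and Abadie and Imbens (2016), which applies to a discretized coefficient estimate. In recent work, Yu et al.\ (2026) give an approximate variance for multiple imputation by predictive mean matching, Zeng et al.\ (2026) study replication for double score matching in surveys, and Galvao et al.\ (2026) use a rounded score and local estimates of nuisance functions.

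This article shows that plain reimputation is valid after all, provided that each half-sample is compared with its complement rather than with the full sample. The difference form is one of the classical half-sample variance estimators (McCarthy, 1969; Kish and Frankel, 1974). For smooth statistics these estimators are asymptotically equivalent (Krewski and Rao, 1981), and for matching we show that they are not. Disjoint halves have also been used to assess the variance of cross-validation (Nadeau and Bengio, 2003). What is new here is the joint limit law of the refitted and reimputed estimator over overlapping half-samples, and the validity and uniqueness results that follow from it. We know of no earlier consistency theorem for matching with a fixed number of donors in which replicates of size proportional to the sample are simply reimputed, without adjustment.

We work with two independent clusters of bounded size per stratum, bounded variables and a linear predictor that contains a continuous covariate. The remaining covariates must be finite-valued or include a second continuous one. Strata may have different distributions, outcomes in a cluster may be dependent, and the working model need not be correct.

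The reason for the result is that the estimator is a linear statistic plus a matching noise of the same order. A comparison with the full sample counts the noise too many times, whereas a difference of complementary halves counts it exactly once. The main technical difficulty is that the matches are sensitive to changes of order $n^{-1}$ in the coefficients, and every replicate has its own coefficients. We condition on a copy of the data in which one covariate is perturbed by an amount slightly larger than $n^{-1}$. This copy determines all the fitted coefficients to within $o(n^{-1})$, yet leaves the matches random.

Section 2 describes the design and the estimator, and Section 3 gives the joint limit law. Section 4 treats variance estimation, Section 5 works out an example, and Section 6 lists some limitations. The proofs are in the Appendix.

\section*{2. Basic Set-up}

The sample $S$ consists of $n=2H$ primary sampling units, or clusters, two from each of $H$ strata. The record $O_i$ of cluster $i$ lists its sampled units. For unit $u$ it contains covariates $x_u=(v_u,z_u)$ with $v_u$ scalar, a weight $w_u$, a response indicator $\delta_u$, an outcome $y_u$, and possibly other variables. The vector $z_u$ may be absent. We scale the weights as $w_u=n/(N\pi_u)$, where $N$ is the population size and $\pi_u$ the inclusion probability.

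The records are independent, and the two records of a stratum have the same distribution, which may depend on the stratum and on $n$. This is the usual model for a first stage with negligible sampling fraction, combined with a superpopulation. Any even number of independent, identically distributed clusters per stratum is covered by pairing them, and so is simple random sampling from a superpopulation with $n$ even.

Fix $K\ge1$. For a set $A$ of clusters, we write $u\in A$ if unit $u$ belongs to one of them. The imputation procedure uses only the data in $A$.
\begin{description}
\item[Step 1.] Solve $\sum_{i\in A}\psi(O_i;\beta)=0$ for $\beta=(\beta_0,\beta_v,\beta_z)$. The leading example is weighted least squares among respondents.
\item[Step 2.] For each nonrespondent $u\in A$, find the $K$ respondents in $A$ closest to it in the fitted predictor $\hat\beta_0+\hat\beta_vv+\hat\beta_z^\T z$. Let $y_u^*$ be their average outcome.
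\item[Step 3.] With $|A|$ the number of clusters in $A$, compute
\begin{equation}\label{eq:est}
\hat\mu_A=\frac1{|A|}\sum_{u\in A}w_u\{\delta_uy_u+(1-\delta_u)y_u^*\}.
\end{equation}
\end{description}
If a step cannot be carried out, put $\hat\mu_A=0$. We write $\hat\mu=\hat\mu_S$. The case $K=1$ is the estimator of Yang and Kim (2017) with a linear mean, and $K>1$ is its fractional version. Matching depends on $\beta$ only through $\alpha=\beta_z/\beta_v$, because it is equivalent to matching on the score $s_u(\alpha)=v_u+\alpha^\T z_u$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or the stratum and may change from line to line. Conditions on a unit are understood given the size of its cluster.

\begin{assumption}\label{a1}
Each cluster has between $1$ and $C$ sampled units. For each unit, $|x_u|\le C$, $|y_u|\le C$, $0\le w_u\le C$ and $\pr(\delta_u=1\mid x_u)\ge c$.
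\end{assumption}

\begin{assumption}\label{a2}
Given all other covariates in the cluster, $v_u$ has a density bounded by $C$. Given all other variables in the record, $v_u$ has a density whose total variation over $\mathbb R$ has expectation at most $C$. In addition, one of the following holds for all units:
(a) the first coordinate of $z_u$ has a density bounded by $C$ given its other coordinates;
(b) $z_u$ is absent or takes values in a fixed finite set.
\end{assumption}

The density of the score need not be bounded away from zero, and it may have jumps.

\begin{assumption}\label{a3}
There is a $\beta^*$ with $|\beta^*|\le C$, $|\beta_v^*|\ge c$ and $\sum_iE\psi(O_i;\beta^*)=0$. The function $\psi$ and its derivatives up to order two in $\beta$ and the $v_u$ are bounded by $C$, for $\beta$ in a fixed neighborhood of $\beta^*$ and $v_u$ in a fixed neighborhood of its range. The matrix $\mathcal J=n^{-1}\sum_iE\partial_\beta\psi(O_i;\beta^*)$ has a bounded inverse, and Step 1 uses the root nearest to $\beta^*$. With
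\[
\chi_i=-(\partial\alpha/\partial\beta^\T)(\beta^*)\,\mathcal J^{-1}\psi(O_i;\beta^*),
\]
the eigenvalues of $n^{-1}\sum_i\var(\chi_i)$ are at least $c$.
\end{assumption}

For least squares and logistic regression, convexity makes the choice of root immaterial. Let $\alpha^*=\beta_z^*/\beta_v^*$.

\section*{3. Main Result}

\subsection*{3.1 The target and its variance}

For a unit-level variable $g$, let $f_\alpha^{g}$ be the density of the measure $n^{-1}E\sum_{u\in S}g_u1\{s_u(\alpha)\in\cdot\}$. Write $f_\alpha=f^\delta_\alpha$ for the score density of respondents, pooled over strata, and put
\[
\nu_\alpha=\frac{f_\alpha^{\delta y}}{f_\alpha},\qquad
\gamma_\alpha=\frac{f_\alpha^{\delta y^2}}{f_\alpha}-\nu_\alpha^2,\qquad
\rho_\alpha=\frac{f_\alpha^{(1-\delta)w}}{f_\alpha},\qquad
\rho_{2,\alpha}=\frac{f_\alpha^{(1-\delta)w^2}}{f_\alpha}.
\]
Thus $\nu_\alpha$ and $\gamma_\alpha$ are the mean and variance of a donor's outcome at a given score. With $s_u=s_u(\alpha)$, define
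\begin{equation}\label{eq:phi}
\phi_u(\alpha)=\delta_uw_uy_u+(1-\delta_u)w_u\nu_\alpha(s_u)+\delta_u\rho_\alpha(s_u)\{y_u-\nu_\alpha(s_u)\},
\end{equation}
and $\theta(\alpha)=n^{-1}E\sum_{u\in S}\phi_u(\alpha)$. The last term of (\ref{eq:phi}) contributes zero to $\theta(\alpha)$.

The target is $\theta=\theta(\alpha^*)$. If $E(y_u\mid x_u,w_u,\delta_u)$ is the same function of $s_u(\alpha^*)$ for all units, as under a correct linear model with ignorable sampling and response, then $\theta$ is the population mean $n^{-1}E\sum_uw_uy_u$. Otherwise $\theta$ is the quantity that $\hat\mu$ estimates; no variance estimator removes the bias.

Let $\dot\theta$ be the gradient of $\theta(\alpha)$ at $\alpha^*$, and let $\varphi_i=\sum_{u\in i}\phi_u(\alpha^*)+\dot\theta^\T\chi_i$. Omitting the subscript $\alpha^*$, put
\begin{equation}\label{eq:V}
\sigma^2=\frac1n\sum_{i\in S}\var(\varphi_i),\qquad
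\tau^2=\frac1K\int\gamma\Big(\rho_2+\frac{\rho^2}{2}\Big)f\,ds,\qquad V=\sigma^2+\tau^2 .
\end{equation}
For independent unweighted units, $\tau^2$ is the familiar cost of a fixed number of matches (Abadie and Imbens, 2006, 2016).

\begin{assumption}\label{a4}
For $\alpha$ in a fixed neighborhood of $\alpha^*$, the functions $\nu_\alpha$ and $\rho_\alpha$ have versions on $\mathbb R$ with supremum norm and total variation at most $C$, and
$|\theta(\alpha)-\theta-\dot\theta^\T(\alpha-\alpha^*)|\le C|\alpha-\alpha^*|^{1+c}$ with $|\dot\theta|\le C$. Also $V\ge c$.
\end{assumption}

\subsection*{3.2 Joint distribution over half-samples}

Given signs $\epsilon_{hr}=\pm1$ for $h\le H$ and $r\le R$, let $A_r$ contain the first cluster of stratum $h$ if $\epsilon_{hr}=1$ and the second otherwise. The half-samples are \emph{random} if the signs are independent fair coins, independent of the data. They are \emph{balanced} if the signs are fixed and $\sum_r\epsilon_{hr}\epsilon_{kr}=0$ for $h\ne k$. Apply Steps 1--3 separately to $A_r$ and to its complement, and write
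\[
\hat\mu_r^+=\hat\mu_{A_r},\qquad \hat\mu_r^-=\hat\mu_{S\setminus A_r},\qquad
d_r=\frac{\hat\mu_r^+-\hat\mu_r^-}2,\qquad m_r=\frac{\hat\mu_r^++\hat\mu_r^-}2-\hat\mu .
\]

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, the half-samples are random, and $R$ is fixed.

(i) As $n\to\infty$, $(n/V)^{1/2}(\hat\mu-\theta,d_1,\ldots,d_R)\to\mathcal N(0,I_{R+1})$ in distribution.

(ii) If Assumption \ref{a2}(a) holds and $\sigma$ and $\tau$ converge, then jointly in distribution
\begin{equation}\label{eq:joint}
n^{1/2}(\hat\mu-\theta)\to\sigma Z_0+\tau W_0,\qquad
n^{1/2}(\hat\mu_r^\pm-\theta)\to\sigma(Z_0\pm Z_r)+2^{1/2}\tau W_r^\pm ,
\end{equation}
where $\sigma,\tau$ denote the limits and all the $Z$'s and $W$'s are independent standard normal variables.
\end{theorem}

By part (i), each $d_r$ behaves like a new, independent draw of the estimation error. By part (ii), the matching noise is drawn afresh in every replicate, although the replicates share much of their data. Under Assumption \ref{a2}(b) the noises of overlapping replicates can remain correlated, but the correlations cancel in the differences.

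\section*{4. Replication Variance Estimation}

We propose to estimate the variance of $\hat\mu$ by
\begin{equation}\label{eq:vd}
\Vd=\frac1{4R}\sum_{r=1}^R(\hat\mu_r^+-\hat\mu_r^-)^2 .
\end{equation}
Its computation requires only the output of the imputation program. It uses no donor counts, residuals or smoothing parameters.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Then $nE(\hat\mu-\theta)^2/V\to1$.

(i) For a fixed number $R$ of random half-samples, $(\hat\mu-\theta)/\Vd^{1/2}\to t_R$ in distribution.

(ii) For random half-samples with $R\to\infty$ at any rate, $n\Vd/V\to1$ in mean square, and $(\hat\mu-\theta)/\Vd^{1/2}\to\mathcal N(0,1)$ in distribution.

(iii) Under Assumption \ref{a2}(a), the conclusions of (ii) also hold for every sequence of balanced sets of half-samples.
\end{theorem}

We next ask which other combinations of the same replicates are valid. A quadratic form in $(\hat\mu,\hat\mu_r^+,\hat\mu_r^-)$ that is unchanged by a common shift is a quadratic form in $(d_r,m_r)$. Its average over replicates is therefore
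\[
\hat V_q=\frac1R\sum_{r=1}^R(q_1d_r^2+q_2d_rm_r+q_3m_r^2)
\]
for some constants $q=(q_1,q_2,q_3)$. It is symmetric in the two halves exactly when $q_2=0$.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with Assumption \ref{a2}(a), and that $\sigma$ and $\tau$ converge. Let the half-samples be balanced, or random with $R\to\infty$. Then, jointly with the first limit in (\ref{eq:joint}),
\begin{equation}\label{eq:vq}
n\hat V_q\to q_1(\sigma^2+\tau^2)+q_3\tau^2(1+W_0^2)
\end{equation}
in distribution. If the limit of $\tau$ is positive, $\hat V_q$ is consistent if and only if $q_1=1$ and $q_3=0$. Moreover, with $\bar\mu^+=R^{-1}\sum_r\hat\mu_r^+$, we have $nR^{-1}\sum_r(\hat\mu_r^+-\bar\mu^+)^2\to\sigma^2+2\tau^2$ in probability.
\end{theorem}

The usual balanced repeated replication estimator, $R^{-1}\sum_r(\hat\mu_r^+-\hat\mu)^2$, has $q=(1,2,1)$. For $\tau>0$ it is too large, by an amount that stays random in the limit. The last statement of the theorem covers the bootstrap that draws one cluster per stratum (Rao and Wu, 1988), used with reimputation.

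The same replicates also remove the matching noise from the point estimator. Let $\bar m=R^{-1}\sum_rm_r$, so that $\bar\mu=\hat\mu+\bar m$ is the average of all $2R$ half-sample estimates.

\begin{corollary}\label{c1}
Under the conditions of Theorem \ref{t3}, $n^{1/2}(\bar\mu-\theta)\to\mathcal N(0,\sigma^2)$ in distribution, and $n\{\Vd-R^{-1}\sum_r(m_r-\bar m)^2\}\to\sigma^2$ in probability.
\end{corollary}

Finally, consider a ratio
\[
\hat\vartheta_A=\sum_{u\in A}\{a_u+(1-\delta_u)w_uy_u^*\}\Big/\sum_{u\in A}b_u ,
\]
where $a_u$ and $b_u$ are bounded variables in the record. Put $\bar b=n^{-1}E\sum_ub_u$ and $\vartheta=(n\bar b)^{-1}E\sum_u\{a_u+(1-\delta_u)w_u\nu(s_u)\}$. Let $V_\vartheta$ be $V$ computed with $a_u-\vartheta b_u$ in place of the first term of (\ref{eq:phi}).

\begin{corollary}\label{c2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with $V_\vartheta$ in place of $V$, that $\bar b\ge c$, and that $|\hat\vartheta_A|\le C$. Then Theorem \ref{t1}(i) and Theorem \ref{t2} hold with $\hat\vartheta$, $\vartheta$ and $V_\vartheta/\bar b^2$ in place of $\hat\mu$, $\theta$ and $V$.
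\end{corollary}

Domain means are covered by absorbing the domain indicator in $w_u$. For another application, let $\delta_u$ indicate the controls of an observational study, let Step 1 be logistic regression of $\delta$ on $x$, and take $a_u=-(1-\delta_u)w_uy_u$ and $b_u=(1-\delta_u)w_u$. Then $-\hat\vartheta$ is the survey-weighted estimator of the effect on the treated that matches on the logit of the estimated propensity score. Yang and Kim (2017, Section 6) raised the study of propensity score matching with survey weights as a direction for further work.

\section*{5. An Example}

Let the units be independent and unweighted, with $(v,z)$ uniform on the unit square and $y=v+z+e$. Here $e$ is uniform on $[-1,1]$, $\delta$ is a fair coin, and $(v,z)$, $e$ and $\delta$ are independent. Use least squares and $K=1$. Then $\rho_\alpha=1$, $\nu_\alpha$ is piecewise linear and $\theta(\alpha)$ is constant, and Assumptions \ref{a1}--\ref{a4} hold with Assumption \ref{a2}(a). Since $\varphi=v+z+2\delta e$, we have $\sigma^2=5/6$, $\tau^2=1/4$ and $V=13/12$. Theorems \ref{t2} and \ref{t3} give the following limits.

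\begin{center}
\begin{tabular}{lc}
\hline
Variance estimator, with reimputation & Limit of its ratio to $V/n$\\
\hline
Complementary difference (\ref{eq:vd}) & $1$\\
Half-sample bootstrap, centered at its mean & $16/13$\\
Usual balanced repeated replication & $(16+3W_0^2)/13$\\
\hline
\end{tabular}
\end{center}

The last limit has mean $19/13$, so the usual estimator overstates the variance by $46\%$ on average. Replacing $\hat\mu$ by $\bar\mu$ lowers the asymptotic variance by $23\%$.

\section*{6. Discussion}

Our results are first-order, and we have not studied finite-sample performance. The proofs use bounded variables and cluster sizes, and a covariate that remains continuous given the rest of the record. This excludes weights that determine $v$ exactly. For balanced, as opposed to random, half-samples we have proved consistency only under Assumption \ref{a2}(a). First stages with a nonnegligible sampling fraction, and multiple imputation with posterior draws of the coefficients, are not covered and would be natural next steps.

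\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{A1 Preliminaries}

Put
\[
L=\log^2n,\qquad \eta=n^{-19/20},\qquad D=n\eta=n^{1/20},\qquad \ell=n^{-49/50}.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(n^{-q})$ for every $q$. All such bounds below are uniform in their indices, so polynomially many of these events can be intersected. All our statistics are bounded by powers of $n$, so the exceptional events do not affect moment bounds. Exponents written $c$ do not depend on $q$.

Fix a finite family $\mathcal A$ consisting of $S$, some half-samples and their complements. Unless stated otherwise, the signs may be random or fixed, and the bounds are uniform over fixed signs.

\paragraph{Perturbed data.}
Let $U_u$ be independent uniform variables on $[-1,1]$, independent of the data and signs, and put $\tilde v_u=v_u-\eta U_u$. Let $Y_h$ collect the two records, the signs and the vector $U_h$ of perturbations of stratum $h$. The $Y_h$ are independent. Let $\C$ be generated by the signs and the \emph{perturbed records}, in which each $v_u$ is replaced by $\tilde v_u$.

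Given $\C$, the $U_h$ are independent. Let $\omega_h$ be the total variation distance between the conditional law of $U_h$ and the uniform law. By Assumption \ref{a2}, shifting $v_u$ by a function of the other variables that is bounded by $t$ changes the law of a record by at most $Ct$ in total variation. Shifting one coordinate at a time shows that the joint law of the perturbed records and $U_h$ is within $C\eta$ of a product law. Hence
\begin{equation}\label{A:omega}
E\omega_h\le C\eta .
\end{equation}

\paragraph{Intensities.}
The \emph{mark} of a unit is $(\delta_u,w_u,\delta_uy_u,z_u)$. Write the expected measure of the scores and marks of the units in $S$ as $n\lambda_{\alpha,s}(\cdot)\,ds$. The two clusters of a stratum have the same law, so for $A\in\mathcal A$ the corresponding measure is $|A|\lambda_{\alpha,s}(\cdot)\,ds$. Assumptions \ref{a1} and \ref{a2} and the shift property give
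\begin{equation}\label{A:lambda}
\|\lambda_{\alpha,s}\|\le Cf_\alpha(s)\le C,\qquad
\int\|\lambda_{\alpha',s+t}-\lambda_{\alpha,s}\|\,ds\le C(|t|+|\alpha'-\alpha|),
\end{equation}
where $\|\cdot\|$ is the total variation norm. For $\alpha,\alpha'$ near $\alpha^*$ it follows that
\begin{equation}\label{A:phi}
\sum_uE|\phi_u(\alpha)-\phi_u(\alpha')|\le Cn|\alpha-\alpha'| .
\end{equation}
Indeed, moving the argument of $\nu_\alpha$ by at most $t$ costs $Ct$ in mean, since $\nu_\alpha$ has bounded variation and the score has a bounded density. Changing the function itself is controlled by $f_{\alpha'}|\nu_{\alpha'}-\nu_\alpha|\le C\|\lambda_{\alpha',s}-\lambda_{\alpha,s}\|$. The same holds for $\rho$. The first argument also shows that $\tilde\varphi_i$, the value of $\varphi_i$ on the perturbed record, satisfies
\begin{equation}\label{A:tilde}
E|\varphi_i-\tilde\varphi_i|\le C\eta .
\end{equation}

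\paragraph{Three standard tools.}
(T1) Let $F$ be a function of independent variables indexed by $h$, and let $F_h$ not depend on the $h$th one. For $q\ge2$,
\[
\|F-EF\|_q\le C_q\Big\|\sum_h(F-F_h)^2\Big\|_{q/2}^{1/2}.
\]
To see this, let $E_h$ denote expectation given the first $h$ variables. The martingale differences of $F$ are $(E_h-E_{h-1})(F-F_h)$. Apply the square function inequality of Burkholder (1973), and then the inequality $\|\{\sum(E_hg_h)^2\}^{1/2}\|_q\le C_q\|(\sum g_h^2)^{1/2}\|_q$, valid for any filtration (Stein, 1970, Ch.~IV).

(T2) Suppose that at most $Cn$ variables $\zeta_u$, bounded by $C$, have a dependency graph of degree at most $CD^2$. The $j$th cumulant of their sum is at most $C_jnD^{2j-2}$ in absolute value (Janson, 1988). Also, w.o.p.,
\[
\Big|\sum(\zeta_u-E\zeta_u)\Big|\le CDL\Big(\sum E\zeta_u^2\Big)^{1/2}+CD^2L .
\]
For the latter, split the variables into $CD^2$ classes of independent ones, apply Bernstein's inequality in each class, and add the bounds using the Cauchy--Schwarz inequality.

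(T3) Consider independent point processes, each with at most one point, which is present with probability $p_k$. Their superposition is within $\sum p_k^2$ in total variation of the Poisson process with the same intensity (Le Cam, 1960). The distance between two Poisson processes is at most the total variation norm of the difference of their intensities.

\section*{A2 The fitted coefficient and locality}

Let $\G$ be the set of points within $Ln^{-1/2}$ of $\alpha^*$ in the cubic lattice of mesh $n^{-2}$ through $\alpha^*$. It has polynomially many points. Let $\hat\alpha_A$ be the coefficient from Step 1. Let $\tilde\alpha_A$ be the point of $\G$ nearest to the coefficient obtained from the perturbed records, or $\alpha^*$ if there is none. Thus $\tilde\alpha_A$ is $\C$-measurable.

\begin{lemma}\label{l:first}
W.o.p., for $A\in\mathcal A$,
\[
\hat\alpha_A-\alpha^*=|A|^{-1}\sum_{i\in A}\chi_i+O(L^2/n),\qquad
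|\hat\alpha_A-\alpha^*|\le Ln^{-1/2}/2,\qquad |\hat\alpha_A-\tilde\alpha_A|\le n^{-4/3}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the averages over $A$ of $\psi$ and $\partial_\beta\psi$ at $\beta^*$ are w.o.p.\ within $cLn^{-1/2}$ of $0$ and $\mathcal J$, for any fixed $c$. The second derivatives are bounded. The inverse function theorem then gives a unique root in a fixed ball, and a Taylor expansion gives the first two claims.

Now evaluate the perturbed estimating equation, averaged over $A$, at $\hat\beta_A$. It equals $-\eta|A|^{-1}\sum_{u\in A}U_u\partial_{v_u}\psi+O(\eta^2)$. The $U_u$ are centered and independent of the original records and signs, so this is $O(\eta Ln^{-1/2})$ w.o.p. The perturbation changes the Jacobian by $O(\eta)$. Hence the perturbed root is within $O(\eta Ln^{-1/2})=o(n^{-4/3})$ of $\hat\beta_A$.
\end{proof}

Let $T_A(\alpha)$ be the sum in (\ref{eq:est}) when matching uses a given $\alpha$, with $y_u^*=0$ if there are fewer than $K$ respondents. Define
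\[
M_A(\alpha)=T_A(\alpha)-\sum_{u\in A}\phi_u(\alpha)=\sum_{u\in A}\xi_u(\alpha),\qquad
G_A=E(M_A\mid\C),\qquad M_A^\circ=M_A-G_A ,
\]
where $\xi_u$ is the $u$th summand in (\ref{eq:est}) minus $\phi_u$. The $\xi_u$ are bounded. For any statistic $F$, let $\Delta_hF$ be $F$ minus its value when stratum $h$ is deleted, the function $\phi$ being kept fixed.

For $\alpha\in\G$ and $L\le b\le CD$, divide a fixed bounded interval containing all scores into $\lfloor n/b\rfloor$ cells of equal $f_\alpha$-mass. By (\ref{A:lambda}), each cell has length at least $cb/n$. By Chernoff's bound, w.o.p.\ each cell contains at most $Cb$ units and at least $cb$ respondents from every $A\in\mathcal A$. We use two such partitions.

\paragraph{Fine cells.}
Take $b=L$. W.o.p., even after a stratum is deleted, the donors of a unit lie in its own or an adjacent cell. Consequently each donor has at most $CL$ recipients, each point of the line lies between at most $CL$ recipient--donor pairs, and
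\begin{equation}\label{A:delta}
|\Delta_hM_A(\alpha)|\le CL .
\end{equation}

\paragraph{Coarse cells.}
Take $b$ to be a multiple of $D$ so large that every cell has length at least $2\eta$, and extend the two end cells to infinity. Let $\mathcal E\in\C$ be the event that $\sum_h\omega_h\le CD$ and that, for every $\alpha\in\G$:
\begin{itemize}
\item each cell contains at most $CD$ perturbed scores;
\item any three consecutive cells contain at least $cD$ perturbed scores of respondents from each $A\in\mathcal A$.
\end{itemize}
By (\ref{A:omega}), Chernoff's bound and the cell counts above, $\mathcal E$ holds w.o.p.

Call two units \emph{neighbors} at $\alpha$ if their perturbed scores are at most seven coarse cells apart. For $|\alpha'-\alpha|\le n^{-5/4}$, the true score at $\alpha'$ is at most one cell from the perturbed score at $\alpha$. On $\mathcal E$, therefore, the donors of a unit at $\alpha'$ are found among its neighbors at $\alpha$. This holds for all values of the $U_h$, and also after deleting up to two strata.

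It follows that, given $\C$ and on $\mathcal E$, each $\xi_u(\alpha')$ depends on at most $CD$ of the $U_h$, and each $U_h$ enters at most $CD$ of the $\xi_u(\alpha')$. So (T2) applies conditionally to these terms, and jointly to those of any bounded number of pairs $(A,\alpha)$.

\section*{A3 Moments at a fixed coefficient}

Put $e_u=y_u-\nu_\alpha(s_u)$. For a respondent $u$, let $k_u$ be $K^{-1}$ times the total weight of its recipients. Then
\begin{equation}\label{A:dec}
M_A(\alpha)=B_A+\sum_{u\in A}\delta_u\{k_u-\rho_\alpha(s_u)\}e_u .
\end{equation}
Here $B_A$ is the sum of $K^{-1}w_u\{\nu_\alpha(s_{u'})-\nu_\alpha(s_u)\}$ over recipients $u$ and their donors $u'$. The fine cells and the bounded variation of $\nu_\alpha$ give $|B_A|\le CL$ w.o.p.

\begin{lemma}\label{l:mean}
For $\alpha\in\G$ and $A\in\mathcal A$, $|EM_A(\alpha)|\le CL^2$.
\end{lemma}

\begin{proof}
By the definition of $\nu_\alpha$, $E\sum_{u\in A}\delta_ug(s_u)e_u=0$ for every bounded function $g$. This disposes of the term with $\rho_\alpha$.

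Let $Y^*$ be an independent copy of $Y=(Y_h)$. Let $k^*(s)$ be the value of $k$ for an extra respondent inserted at score $s$ in the subsample $A$ of $Y^*$. Conditioning on $Y^*$ gives $E\sum_{u\in A}\delta_uk^*(s_u)e_u=0$.

For $u$ in stratum $h$, the expectation of $1(u\in A)\delta_uk_ue_u$ is unchanged if the other strata are taken from $Y^*$. W.o.p., $k_u$ then equals $k^*(s_u)$ unless another unit of $Y_h$, or a unit of $Y_h^*$, lies in the fine cell of $u$ or an adjacent one. Write $\mathcal I^+$ for the union of a fine cell $\mathcal I$ and the adjacent cells. By the bounded conditional densities, the probabilities of these exceptions sum to at most
\[
\sum_{\mathcal I}\sum_u\pr(s_u\in\mathcal I)\,C|\mathcal I^+|\le CL\sum_{\mathcal I}|\mathcal I^+|\le CL .
\]
Both $k_u$ and $k^*$ are at most $CL$ w.o.p., which proves the lemma.
\end{proof}

Call a vector $g$ \emph{separating} if, for all units $u$ and all possible values $z_0$ of $z$,
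\[
\pr\{z_u\ne z_0,\ |g^\T(z_u-z_0)|\le2\ell\}\le n^{-1/5}.
\]
If $z$ is absent, this condition is vacuous. Let $p_A=|A|/n$. For random signs, let $p_{AA'}$ be the probability that a given cluster belongs to both $A$ and $A'$.

\begin{lemma}\label{l:cov}
The following hold uniformly over $\alpha,\alpha'\in\G$ and $A,A'\in\mathcal A$.

(i) $\sum_hE[\{\Delta_hG_A(\alpha)\}^2]\le Cn^{1-c}$.

(ii) $\var\{M_A(\alpha)\}=|A|\tau^2+O(n^{1-c})$.

(iii) Let $\alpha-\alpha'$ be separating. Under Assumption \ref{a2}(a), $\cov\{M_A(\alpha),M_{A'}(\alpha')\}=O(n^{1-c})$. Under Assumption \ref{a2}(b) with random signs, this covariance is $n\kappa(p_A,p_{A'},p_{AA'})+O(n^{1-c})$. Here $\kappa$ is bounded, may depend on $n$, does not depend on $\alpha$ or $\alpha'$, and vanishes when $p_{AA'}=0$.
\end{lemma}

\begin{proof}
The proof approximates the effect of deleting a stratum by an insertion cost in a Poisson process, in the spirit of Penrose and Yukich (2001).

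\emph{Step 1: reduction.} Let $Y^*$ be an independent copy of $Y$. Let $Y_k^t$ be $Y_k$ with probability $t$ and $Y_k^*$ otherwise, independently over $k$. Differentiating $E\{F(Y)F'(Y^t)\}$ in $t$ gives the standard interpolation identity (compare Chatterjee, 2008)
\begin{equation}\label{A:path}
\cov(F,F')=\int_0^1\sum_hE\big[\Delta_hF(Y)\{\Delta_hF'(Y_h,Y_{-h}^t)-\Delta_hF'(Y_h^*,Y_{-h}^t)\}\big]\,dt .
\end{equation}
The first factor may be written as $\Delta_hF$ rather than $F$ because the braces have mean zero given the other strata. Also, $\Delta_hG_A=E(\Delta_hM_A\mid\C)$. It therefore suffices to evaluate
\begin{equation}\label{A:prod}
\sum_hE\{\Delta_hM_A(\alpha;Y)\,\Delta_hM_{A'}(\alpha';Y')\}
\end{equation}
in three situations:
\begin{itemize}
\item[(P1)] $Y'$ is a conditionally independent copy of $Y$ given $\C$, and $(A',\alpha')=(A,\alpha)$;
\item[(P2)] $Y'=(Y_h,Y_{-h}^t)$;
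\item[(P3)] $Y'=(Y_h^*,Y_{-h}^t)$.
\end{itemize}
In (P2) and (P3), either $(A',\alpha')=(A,\alpha)$ or we are in the setting of (iii). In each situation $Y'$ has the law of $Y$, and the pairs $(Y_k,Y_k')$ are independent.

\emph{Step 2: Poisson approximation.} Error probabilities in this step are averaged over $h$ and over $(Y_h,Y_h')$. Condition on that pair. Around the score of each unit of $Y_h$ in $A$, place a window of radius $\ell$, in which we observe the units of the other strata in $(A,\alpha,Y)$. Do the same for $(A',\alpha',Y')$. We record marks and positions relative to the center. In (P1) and (P2), call two windows \emph{twins} if they belong to the same unit.

The two scores of any one unit differ by at most $2\eta+CLn^{-1/2}$. The bounded densities and (\ref{A:lambda}) show that, except with probability $O(n^{-1/100})$:
\begin{itemize}
\item centers of windows that are not twins are more than $n^{-1/3}$ apart;
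\item $f_{\alpha^*}\{s_u(\alpha^*)\}\ge n^{-1/100}$ for every central unit $u$.
\end{itemize}
In particular, one unit can then appear in two windows only if they are twins.

A stratum $k\ne h$ contributes to the windows with probability at most $C\ell$. It contributes through two different units with probability at most $C\ell\eta$, by the bounded conditional densities; here units of $Y_k$ and $Y_k^*$ count as different. The sum of the latter probabilities over $k$ is $O(n^{-c})$. It remains to examine a single unit $u'$ that appears in the twin windows of $u$.

In (P1), couple the perturbations of stratum $k$ in $Y'$ with uniform ones that are independent of $Y_k$. By (\ref{A:omega}), they disagree with probability at most $C\eta$. The probability that they agree and $u'$ is in both windows is at most $C\ell\cdot\ell/\eta$. The probability that they disagree and $u'$ is in the first window is at most $C\eta\ell$, since the center of that window has a bounded density and is independent of stratum $k$. The total over $k$ is at most $Cn\ell(\ell/\eta+\eta)=O(n^{-1/100})$.

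In (P2), $u'$ can be in both windows only if its stratum was retained in $Y^t$ and it belongs to both subsamples. If $\alpha=\alpha'$ or $z_{u'}=z_u$, its two relative positions coincide. Otherwise, being in both windows requires $|(\alpha-\alpha')^\T(z_{u'}-z_u)|\le2\ell$. By separation and the bounded density of $v$ given $z$, this possibility has total probability at most $Cn\ell n^{-1/5}=O(n^{-c})$. Under Assumption \ref{a2}(a), $z_{u'}=z_u$ has probability zero.

Discard these negligible events. Each stratum now contributes at most one point, which is labeled by the window or the pair of twin windows in which it appears. By (T3), the resulting configuration is within $Cn\ell^2$ of a Poisson process. Including the intensity of the missing stratum $h$ costs $C\ell$. Next replace the intensity throughout each window by $\lambda_u=\lambda_{\alpha^*,s_u(\alpha^*)}$, where $u$ is the central unit. Since $s_u(\alpha^*)$ has a bounded density given $z_u$, (\ref{A:lambda}) bounds the average cost by $Cn\ell(\ell+Ln^{-1/2})$.

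Thus, except with probability $O(n^{-c})$, the windows agree with the restrictions of homogeneous marked Poisson processes $\Pi_u$ and $\Pi_u'$ on the line, of intensities $|A|\lambda_u$ and $|A'|\lambda_u$. These processes are independent, except that twins in (P2) share a Poisson component with intensity
\begin{equation}\label{A:share}
\begin{cases}
t|A|\lambda_u, & (A',\alpha')=(A,\alpha),\\
0, & \text{in (iii) under Assumption \ref{a2}(a)},\\
tnp_{AA'}\lambda_u\text{ restricted to }\{z=z_u\}, & \text{in (iii) under Assumption \ref{a2}(b)}.
\end{cases}
\end{equation}

\emph{Step 3: insertion cost.} Insert $u$ at the origin of $\Pi_u$. Let $\Gamma(u,\Pi_u)$ be the resulting increase in the imputed total, minus $\phi_u(\alpha^*)$. Let $t_{-K}<0<t_K$ be the positions of the $K$th respondents on either side. Then $\Gamma$ is determined by the configuration in $[t_{-K},t_K]$ and is invariant under dilation of the line.

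If $u$ is a nonrespondent, the increase is $w_u$ times an average of $K$ donor outcomes, and its mean is $w_u\nu(s_u)$. If $u$ is a respondent, it becomes a donor for exactly the nonrespondents in $(t_{-K}/2,t_K/2)$, displacing one donor for each. The increase is $w_uy_u$ plus the sum over these recipients $u'$ of $K^{-1}w_{u'}(y_u-y_{\rm displaced})$. The interval has mean length $K/(|A|f)$, and outcomes are independent of positions. So the mean increase is $w_uy_u+\rho(s_u)\{y_u-\nu(s_u)\}$. In both cases
\[
E\{\Gamma(u,\Pi_u)\mid u\}=0 .
\]
By the first bound in (\ref{A:lambda}), all moments of $\Gamma$ are bounded.

Each half-window has at least $cn\ell n^{-1/100}=cn^{1/100}$ expected respondents, so it contains $K$ of them w.o.p. The windows of different units of stratum $h$ are disjoint, so their insertion costs add. By (\ref{A:delta}), (\ref{A:phi}) and H\"older's inequality, we may replace the two factors in (\ref{A:prod}) by $\sum_u\Gamma(u,\Pi_u)$ and $\sum_u\Gamma(u,\Pi_u')$, with total error $O(n^{1-c})$.

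\emph{Step 4: conclusion.} Products of insertion costs in independent processes have mean zero. Hence (P1) and (P3) contribute $O(n^{1-c})$, which proves (i). In (P2) only twins contribute. By (\ref{A:path}), the covariance equals, up to $O(n^{1-c})$,
\[
\int_0^1E\sum_{u\in A\cap A'}\Gamma(u,\Pi_u)\Gamma(u,\Pi_u')\,dt ,
\]
where the shared component is given by (\ref{A:share}). This expression involves $\alpha^*$ but not $\alpha$ or $\alpha'$. Dilation invariance now gives (iii). It also gives $\var\{M_A(\alpha)\}=|A|\tau_0^2+O(n^{1-c})$, where $\tau_0^2$ depends only on $K$ and $\lambda_{\alpha^*}$, and is homogeneous of degree one in $\lambda_{\alpha^*}$.

\emph{Step 5: the constant.} To evaluate $\tau_0^2$ we may use any design whose intensity is proportional to $\lambda_{\alpha^*}$, because $\tau^2$ is also homogeneous of degree one. Take independent single units with the pooled law of a sampled unit. Pooling preserves Assumption \ref{a1} and the conditions on $v$ in Assumption \ref{a2}, and it leaves $\nu$ and $\rho$ unchanged.

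In this design the respondents' $e_u$ are independent and centered given all scores, response indicators and nonrespondents' weights. By (\ref{A:dec}),
\[
\var\{M_S(\alpha^*)\}=E\sum_u\delta_u\{k_u-\rho(s_u)\}^2\gamma(s_u)+O(n^{1/2}L^2).
\]
By Step 2 we may compute $k_u$ in the Poisson process. There, the length $(t_K-t_{-K})/2$ has mean $K/(nf)$ and variance $K/\{2(nf)^2\}$. Given that length, $Kk_u$ is compound Poisson. Hence $k_u$ has mean $\rho$ and variance $K^{-1}(\rho_2+\rho^2/2)$. Thus $\tau_0^2=\tau^2+O(n^{-c})$, which proves (ii).
\end{proof}

\section*{A4 Passing to the estimated coefficient}

\begin{lemma}\label{l:unif}
W.o.p., for all $\alpha,\alpha'\in\G$ and $A,A'\in\mathcal A$, we have $|G_A(\alpha)|\le n^{1/2-c}$ and
\[
\big|\cov\{M_A(\alpha),M_{A'}(\alpha')\mid\C\}-\cov\{M_A(\alpha),M_{A'}(\alpha')\}\big|\le n^{1-c}.
\]
\end{lemma}

\begin{proof}
We apply (T1) to functions of the independent perturbed strata. Write $G=G_A(\alpha)$ and $Q=\sum_h(\Delta_hG)^2$. On $\mathcal E$, $|\Delta_hG|\le CD$, and this remains true after another stratum is deleted. Moreover, $\Delta_k\Delta_hG=0$ unless some unit has neighbors in both strata. For a given $k$, this leaves at most $CD$ values of $h$. Hence $|\Delta_kQ|\le CD^3$ on $\mathcal E$.

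By (T1) and Lemma \ref{l:cov}(i), $\|Q\|_q\le Cn^{1-c}+C_qn^{1/2}D^3$. A second application of (T1) gives
\begin{equation}\label{A:G}
\|G-EG\|_q\le C_qn^{1/2-c}\qquad\text{for every }q\ge2.
\end{equation}
Lemma \ref{l:mean}, Markov's inequality and a union bound over $\G$ prove the first claim.

Let $F$ be the conditional covariance. On $\mathcal E$, deleting a stratum alters at most $CD$ of the summands $\xi_u$, and each summand is conditionally correlated with at most $CD^2$ others. So $|\Delta_hF|\le CD^3$, and (T1) gives $\|F-EF\|_q\le C_qn^{1/2}D^3$. Finally, $EF$ differs from the unconditional covariance by $\cov\{G_A(\alpha),G_{A'}(\alpha')\}$, which is $O(n^{1-c})$ by (\ref{A:G}). Markov's inequality and a union bound complete the proof.
\end{proof}

\begin{lemma}\label{l:rep}
W.o.p., for $A\in\mathcal A$,
\begin{equation}\label{A:rep}
|A|(\hat\mu_A-\theta)=\sum_{i\in A}(\tilde\varphi_i-E\tilde\varphi_i)+M_A^\circ(\tilde\alpha_A)+O(n^{1/2-c}).
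\end{equation}
\end{lemma}

\begin{proof}
For $\alpha\in\G$ and $r\le n^{-5/4}$, let $I_u$ indicate that the donor set of $u$ is not constant on the ball of radius $r$ around $\alpha$. On $\mathcal E$, if $I_u=1$, then $u$ has two respondent neighbors $u',u''$ such that, at $\alpha$,
\[
\big||s_u-s_{u'}|-|s_u-s_{u''}|\big|\le Cr .
\]
If the perturbations were uniform given $\C$, this would have conditional probability at most $Cr/\eta$. Under their true conditional law we must add the $\omega_h$ of the strata involved. There are at most $CnD^2$ such triples, and each stratum occurs in at most $CD^2$ of them. Therefore, on $\mathcal E$,
\begin{equation}\label{A:tie}
\sum_u\pr(I_u=1\mid\C)\le C\Big(nD^2r/\eta+D^2\sum_h\omega_h\Big)\le C(n^2Dr+D^3).
\end{equation}

First take $r=Cn^{-2}$. By (T2), w.o.p.\ $\sum_uI_u\le CD^3L$ for every $\alpha\in\G$. Let $\bar\alpha$ be the point of $\G$ nearest to $\hat\alpha_A$. By Lemma \ref{l:first}, w.o.p.
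\[
T_A(\hat\alpha_A)=T_A(\bar\alpha)+O(D^3L).
\]

Next take $r=n^{-5/4}$ and $\alpha,\alpha'\in\G$ with $|\alpha-\alpha'|\le r$. Put $\zeta_u=\xi_u(\alpha)-\xi_u(\alpha')$, so that $\zeta_u^2\le CI_u+C|\phi_u(\alpha)-\phi_u(\alpha')|$. By (\ref{A:phi}) and Chernoff's bound, the conditional means of the second terms sum to at most $CL$ w.o.p. Together with (\ref{A:tie}), this gives $\sum_uE(\zeta_u^2\mid\C)\le Cn^{4/5}$. By (T2), w.o.p.\ for all such pairs,
\[
|M_A^\circ(\alpha)-M_A^\circ(\alpha')|\le CDLn^{2/5}=CLn^{9/20}.
\]
By Lemma \ref{l:first}, $(\bar\alpha,\tilde\alpha_A)$ is w.o.p.\ such a pair. Lemma \ref{l:unif} then yields
\[
M_A(\bar\alpha)=M_A^\circ(\tilde\alpha_A)+O(n^{1/2-c}).
\]

Finally, (\ref{A:phi}) and Bernstein's inequality give, w.o.p.\ for all $\alpha\in\G$,
\[
\sum_{u\in A}\{\phi_u(\alpha)-\phi_u(\alpha^*)\}=|A|\{\theta(\alpha)-\theta\}+O(n^{1/4}L^2).
\]
Put $\alpha=\bar\alpha$ and use Assumption \ref{a4} and Lemma \ref{l:first} to obtain
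\[
\sum_{u\in A}\phi_u(\bar\alpha)=\sum_{i\in A}\varphi_i+O(n^{1/2-c}).
\]
We have $\sum_{i\in A}E\varphi_i=|A|\theta$. By (\ref{A:tilde}) and Chernoff's bound, replacing $\varphi_i$ and $E\varphi_i$ by $\tilde\varphi_i$ and $E\tilde\varphi_i$ costs $O(D)$ w.o.p. Combining the displays proves (\ref{A:rep}).
\end{proof}

\section*{A5 Proof for Theorem 1}

By passing to subsequences, we may assume that $\sigma$, $\tau$, the finitely many values of $\kappa$, and $n^{-1}\sum_i\var(\chi_i)$ converge. Under Assumption \ref{a2}(a), put $\kappa=0$.

\emph{Separation.} Let $A$ and $A'$ be different members of $\mathcal A$. By Lemma \ref{l:first} and the Lindeberg theorem, $n^{1/2}(\tilde\alpha_A-\tilde\alpha_{A'})$ has a normal limit. Its covariance is a positive multiple of the limit of $n^{-1}\sum_i\var(\chi_i)$, so it is nonsingular. Hence any fixed nonzero linear functional of $g=\tilde\alpha_A-\tilde\alpha_{A'}$ exceeds $n^{-3/4}$ in absolute value with probability tending to one.

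Under Assumption \ref{a2}(a), $|g_1|\ge n^{-3/4}$ makes $g$ separating, because $C\ell/|g_1|=o(n^{-1/5})$. Under Assumption \ref{a2}(b), it is enough that $|g^\T(z-z')|\ge n^{-3/4}$ for the finitely many pairs of values $z\ne z'$. So all these differences are separating with probability tending to one.

\emph{The noise terms.} Given $\C$, the $\tilde\alpha_A$ are constants. By Lemmas \ref{l:cov} and \ref{l:unif}, the conditional covariance matrix of
\[
\big(n^{-1/2}M_A^\circ(\tilde\alpha_A):A\in\mathcal A\big)
\]
converges in probability to a constant matrix. Its diagonal entries are $p_A\tau^2$, and its other entries are $\kappa(p_A,p_{A'},p_{AA'})$. By (T2), on $\mathcal E$ the $j$th conditional cumulant of any linear combination is $O(n^{1-j/2}D^{2j-2})$, which tends to zero for $j\ge3$. The conditional law therefore converges in probability to a fixed centered normal law. In particular, the noise terms are asymptotically independent of the $\C$-measurable linear terms in (\ref{A:rep}).

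The conditional variances are bounded w.o.p., so the cumulant bounds also show that all moments of the noise terms are bounded. Since $\hat\mu_A$ is bounded, (\ref{A:rep}) and Hoeffding's inequality give
\begin{equation}\label{A:mom}
E|n^{1/2}(\hat\mu_A-\theta)|^q\le C_q\qquad\text{for every }q .
\end{equation}

\emph{The linear terms.} Let $\tilde\varphi_{h1}$ and $\tilde\varphi_{h2}$ refer to the two clusters of stratum $h$. The linear terms of $n^{1/2}(\hat\mu-\theta)$ and $n^{1/2}d_r$ are
\begin{equation}\label{A:lin}
n^{-1/2}\sum_{i\in S}(\tilde\varphi_i-E\tilde\varphi_i),\qquad
n^{-1/2}\sum_h\epsilon_{hr}(\tilde\varphi_{h1}-\tilde\varphi_{h2}).
\end{equation}
These are uncorrelated sums of bounded terms that are independent across strata. Each has variance $\sigma^2+o(1)$ by (\ref{A:tilde}). They converge jointly to $\sigma Z_0$ and $\sigma Z_r$. When $\kappa=0$, this proves (ii).

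For (i), abbreviate $M_A^\circ(\tilde\alpha_A)$ to $M_A^\circ$. The noise term of $n^{1/2}(\hat\mu-\theta)$ is $n^{-1/2}M_S^\circ$, with limiting variance $\tau^2$. That of $n^{1/2}d_r$ is $n^{-1/2}(M_{A_r}^\circ-M_{S\setminus A_r}^\circ)$, with limiting variance
\[
\tau^2/2+\tau^2/2-2\kappa(1/2,1/2,0)=\tau^2 .
\]
Their limiting covariance is $\kappa(1,1/2,1/2)-\kappa(1,1/2,1/2)=0$. For $r\ne r'$, the limiting covariance of the noise terms of $d_r$ and $d_{r'}$ consists of four copies of $\kappa(1/2,1/2,1/4)$, two with each sign, and so it is also zero. This proves (i). \qed

\section*{A6 Proof for Theorems 2 and 3 and the Corollaries}

We again pass to subsequences. The first statement of Theorem \ref{t2} follows from Theorem \ref{t1}(i) and (\ref{A:mom}). Theorem \ref{t2}(i) follows by continuous mapping.

\paragraph{Random half-samples.}
Put $X_r=nd_r^2-V$. The $X_r$ are exchangeable, so
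\begin{equation}\label{A:pair}
E\Big(R^{-1}\sum_rX_r\Big)^2\le R^{-1}EX_1^2+|EX_1X_2| .
\end{equation}
By (\ref{A:mom}), $EX_1^2$ is bounded. By (\ref{A:mom}) and Theorem \ref{t1}(i) with two replicates, $EX_1X_2\to0$. This proves Theorem \ref{t2}(ii).

Now let Assumption \ref{a2}(a) hold, and put $\hat W=n^{1/2}(\hat\mu-n^{-1}\sum_i\varphi_i)$. By Lemma \ref{l:rep}, $\hat W$ is the noise term of the full sample up to $o_p(1)$. It has bounded moments and converges to $\tau W_0$ jointly with (\ref{eq:joint}). Also, jointly,
\[
n^{1/2}d_r\to\sigma Z_r+2^{-1/2}\tau(W_r^+-W_r^-),\qquad
n^{1/2}m_r\to2^{-1/2}\tau(W_r^++W_r^-)-\tau W_0 .
\]
Let $X_r$ be any one of
\begin{equation}\label{A:list}
n^{1/2}d_r,\qquad n^{1/2}m_r+\hat W,\qquad nd_r^2-V,\qquad nd_rm_r,\qquad nm_r^2-\tau^2-\hat W^2 .
\end{equation}
Given $W_0$, the limits of $X_1$ and $X_2$ are independent and centered. So $EX_1X_2\to0$, and by (\ref{A:pair}) the average over $r$ of each quantity in (\ref{A:list}) tends to zero in mean square.

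\paragraph{Balanced half-samples.}
For any bounded numbers $g_h$, balance gives
\[
\frac1{R^2}\sum_{r,r'}\Big(\frac1n\sum_hg_h\epsilon_{hr}\epsilon_{hr'}\Big)^2=\frac1{n^2}\sum_hg_h^2=O(n^{-1}).
\]
Apply this twice, with $g_h$ the variance in stratum $h$ of $\varphi_i$ and of the first coordinate of $\chi_i$. Call $(r,r')$ \emph{good} if both inner averages are at most $n^{-1/4}$ in absolute value. All but a fraction $O(n^{-1/2})$ of the pairs are good.

Along any sequence of good pairs, the linear terms (\ref{A:lin}) for $r$ and $r'$ are asymptotically uncorrelated. Moreover, for any two of the five subsamples involved, the first coordinate of $n^{1/2}(\tilde\alpha_A-\tilde\alpha_{A'})$ has a nondegenerate normal limit. For a half from replicate $r$ and a half from replicate $r'$, this is because the variance of its linear term is proportional to $n^{-1}\sum_hg_h(1\pm\epsilon_{hr}\epsilon_{hr'})$, with $g_h$ the second choice above. For the other pairs, that variance does not depend on the signs.

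Under Assumption \ref{a2}(a), all the lemmas hold for fixed signs. The proof in Section A5 therefore gives (\ref{eq:joint}) for these two replicates. Hence $EX_rX_{r'}\to0$ uniformly over good pairs, while (\ref{A:mom}) bounds this expectation for all pairs. The averages of the quantities in (\ref{A:list}) again tend to zero in mean square. In particular, Theorem \ref{t2}(iii) holds.

\paragraph{Theorem \ref{t3} and Corollary \ref{c1}.}
For both kinds of half-samples we have shown that
\[
n\hat V_q=q_1V+q_3(\tau^2+\hat W^2)+o_p(1).
\]
This gives (\ref{eq:vq}). For $\tau>0$ the limit is constant only if $q_3=0$, and it then equals $V$ only if $q_1=1$.

We have also shown that $n^{1/2}\bar m=-\hat W+o_p(1)$ and that the average of $n^{1/2}d_r$ is $o_p(1)$. Since $\hat\mu_r^+-\hat\mu=d_r+m_r$, it follows that
\[
\frac nR\sum_r(\hat\mu_r^+-\bar\mu^+)^2=V+\tau^2+o_p(1),\qquad
\frac nR\sum_r(m_r-\bar m)^2=\tau^2+o_p(1).
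\]
Finally, $n^{1/2}(\bar\mu-\theta)=n^{-1/2}\sum_i(\varphi_i-E\varphi_i)+o_p(1)$. These three relations prove the remaining claims.

\paragraph{Corollary \ref{c2}.}
The term $\delta_uw_uy_u$ cancels in $M_A$. Elsewhere in the proofs it is used only as a bounded variable of the record. We may therefore replace it by $a_u-\vartheta b_u$, which makes the target zero. Lemma \ref{l:rep} and (\ref{A:mom}) then apply to $(\hat\vartheta_A-\vartheta)\sum_{u\in A}b_u$.

W.o.p., $|A|^{-1}\sum_{u\in A}b_u=\bar b+O(Ln^{-1/2})$. So (\ref{A:rep}) holds for $\hat\vartheta_A-\vartheta$ with its right side divided by $\bar b$. Since $\hat\vartheta_A$ is bounded, (\ref{A:mom}) holds for it too. The proofs of Theorem \ref{t1}(i) and Theorem \ref{t2} now apply unchanged. \qed

\section*{References}
\begin{list}{}{\leftmargin 0.5cm \itemindent -0.5cm \itemsep 0pt}\small
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
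\item Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica} 76, 1537--1557.
\item Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.
\item Andreou, E. and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Rev. Econ. Statist.} 94, 88--99.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chen, J. and Shao, J. (2001). Jackknife variance estimation for nearest-neighbor imputation. \emph{J. Amer. Statist. Assoc.} 96, 260--269.
\item Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.
\item Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 305--312.
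\item Kim, J. K., Fuller, W. A. and Bell, W. R. (2011). Variance estimation for nearest neighbor imputation for US Census long form data. \emph{Ann. Appl. Statist.} 5, 824--842.
\item Kish, L. and Frankel, M. R. (1974). Inference from complex samples. \emph{J. Roy. Statist. Soc. B} 36, 1--37.
\item Krewski, D. and Rao, J. N. K. (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. \emph{Ann. Statist.} 9, 1010--1019.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.
\item Lin, Z. and Han, F. (2024). On the consistency of bootstrap for matching estimators. arXiv:2410.23525.
\item Little, R. J. A. (1988). Missing-data adjustments in large surveys. \emph{J. Bus. Econ. Statist.} 6, 287--296.
\item McCarthy, P. J. (1969). Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.} 37, 239--264.
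\item Nadeau, C. and Bengio, Y. (2003). Inference for the generalization error. \emph{Machine Learning} 52, 239--281.
\item Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. \emph{J. Amer. Statist. Assoc.} 112, 1720--1732.
\item Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.} 11, 1005--1041.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
\item Rao, J. N. K. and Wu, C. F. J. (1988). Resampling inference with complex survey data. \emph{J. Amer. Statist. Assoc.} 83, 231--241.
\item Rubin, D. B. (1986). Statistical matching using file concatenation with adjusted weights and multiple imputations. \emph{J. Bus. Econ. Statist.} 4, 87--94.
\item Saigo, H., Shao, J. and Sitter, R. R. (2001). A repeated half-sample bootstrap and balanced repeated replications for randomly imputed data. \emph{Survey Methodology} 27, 189--196.
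\item Shao, J. (2009). Nonparametric variance estimation for nearest neighbor imputation. \emph{J. Official Statist.} 25, 55--62.
\item Shao, J. and Sitter, R. R. (1996). Bootstrap for imputed survey data. \emph{J. Amer. Statist. Assoc.} 91, 1278--1288.
\item Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\item Yang, S. and Kim, J. K. (2017). Predictive mean matching imputation in survey sampling. arXiv:1703.10256.
\item Yang, S. and Kim, J. K. (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. \emph{Scand. J. Statist.} 47, 839--861.
\item Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
\item Zeng, Y., Tong, G., Tong, J., Lu, H., Mukherjee, B. and Li, F. (2026). Where to weight? Estimating population causal effects with weighted double score matching in complex surveys. arXiv:2610.25870.
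\end{list}

\end{document}
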